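# Accelerated Gradient Descent by an Arbitrarily Small Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step can be biased along the fixed vector $\mathbf E[y\mathbf x]$, which amounts to rescaling the labels for that step. We determine what a small bias of this kind can achieve in ridge regression started at zero. On every data set, $T$ biased steps of size $\gamma$ are as powerful, up to explicit error terms, as a sequence of long Crank–Nicolson-type steps of total length $\gamma T$. Two sharp laws follow. First, any fixed bias budget, however small or large, reduces the worst-case iteration count by the same asymptotic factor $\pi/2$. Second, a small bias reaches the minimizer exactly after about $2\operatorname{tr}(H^{-1})/\gamma$ steps, where $H$ is the Hessian, and cannot do so much earlier. Near this threshold, the least bias energy has a universal profile given by the Airy kernel. We also treat the dual problem and generalized linear models with Gaussian inputs.

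## 1 Introduction

Gradient descent (GD) with short steps is slow on ill-conditioned problems. The usual remedies add momentum or take occasional long steps [2, 3, 4]. A third degree of freedom appears in the study of initialization by Daneshmand, Hassani and Hofmann [1]. For a generalized linear model with risk $\mathcal R$, they introduce the biased step
$$z^{t+1}=z^t-\gamma_t\nabla\mathcal R(z^t)-\eta_t\,\mathbf E[y\mathbf x].\tag{1}$$
They use $\eta_t$ to cancel the nonlinearity, so that the iterates follow ordinary GD on a least-squares problem.

We ask whether the bias can make the method *faster* than ordinary GD. Unrestricted bias can: it evaluates any polynomial of the Hessian by Horner's rule, as in polynomial preconditioning [5], and so reproduces Chebyshev acceleration with exponentially large $\eta_t$. The interesting case is a small bias, say a change of the labels by at most one percent. We show that such a bias improves the exponent of convergence, and we characterize the improvement on every data set. Momentum remains much faster. Our aim is to measure the power of this one scalar.

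The closest work concerns extrapolation with bounded weights. Scieur et al. [6] and Barré et al. [7] study polynomials of degree $T$ that equal one at $1$, have bounded coefficients, and are small on $[0,\rho]$. For a fixed coefficient bound, the explicit estimates in [7] improve the GD value $\rho^T$ by a constant factor. We obtain the exact, strictly better exponent under a more restrictive constraint, as a consequence of a pointwise description of the attainable errors. In control theory, Olshevsky [8] bounds from below the energy needed to steer a symmetric system to a worst-case target. For the target that arises in regression, we find the threshold time with its constant and the profile of the transition.

Several of our tools are classical. We use the moment method [9] and Zolotarev's rational functions, familiar from ADI iterations [10, 11]. One estimate is akin to the infinite–finite range inequalities for exponential sums [12]. The passage from Hankel operators to the Airy kernel [13] is familiar from Toeplitz determinants and last-passage percolation [14, 15].

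## 2 Ridge Regression

### 2.1 Primal Formulation

Let
$$\mathcal Q(\beta)=\tfrac12\beta^\top H\beta-b^\top\beta,\qquad H=\tfrac1nX^\top X+\mu I,\qquad b=\tfrac1nX^\top y.$$
The spectrum of $H$ lies in $[\mu,L]$, and we write $\kappa=L/\mu>1$ and $\beta^*=H^{-1}b$. Fix a maximal step size $0<\gamma<1/\mu$. With $\eta_t=-\gamma_te_t$, step (1) becomes
$$\beta^{t+1}=\beta^t-\gamma_t\big(H\beta^t-(1+e_t)b\big),\qquad \beta^0=0,\quad 0\le\gamma_t\le\gamma.\tag{2}$$
Thus step $t$ uses the labels $(1+e_t)y$. A run has *budget* $B$ if $|e_t|\le B$ for all $t$. Our constructions use constant steps $\gamma_t=\gamma$.

We describe an eigenvalue $\lambda$ by the variables $x$ and $v$, whose values at $\lambda=\mu$ are $\rho$ and $k$:
$$x=1-\gamma\lambda,\qquad v=\frac{1-x}{1+x},\qquad \rho=1-\gamma\mu,\qquad k=\frac{\gamma\mu}{2-\gamma\mu}.$$
The interval $x\in[0,\rho]$ corresponds to $v\in[k,1]$. It contains the whole spectrum when $\gamma\le1/L$.

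### 2.2 Biased Gradient Descent Analysis

**Lemma 1.** *After $T$ steps with budget $B$, we have $\beta^*-\beta^T=r(I-\gamma H)\beta^*$, where $r$ is a polynomial with $r(1)=1$ and, for complex $x\neq-1$,*
$$|r(x)|\le\max(1,|x|)^T\,(1+2BT|v|).\tag{3}$$
*For constant steps,*
$$r(x)=x^T-(1-x)E(x),\qquad E(x)=\sum_{t<T}e_{T-1-t}\,x^t.\tag{4}$$

*Proof.* With $s_t=\gamma_t/\gamma$, we have $r_0=1$ and $r_{t+1}=(1-s_t+s_tx)r_t-s_te_t(1-x)$. Now use $|1-s_t+s_tx|\le\max(1,|x|)$ and $|1-x|\le2|v|\max(1,|x|)$. ∎

In the eigenbasis, the suboptimality is $\frac12\sum_j\lambda_j\,r(1-\gamma\lambda_j)^2(\beta_j^*)^2$. A pointwise comparison of residuals therefore compares two methods on all data sets at once.

### 2.3 Analysis of the Bias

We compare (2) with a method that appears much stronger. A *pair* is a gradient step of size $h\in[\gamma,1/\mu]$ followed by an exact proximal step of size $h-\gamma$. For $h=\gamma$ it is a plain GD step. For $h\gg\gamma$ it is essentially a long Crank–Nicolson step, which requires a linear solve. A pair multiplies the error by
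$$\frac{1-h\lambda}{1+(h-\gamma)\lambda}=\frac{x-a}{1-ax}=\frac{w-v}{w+v},\qquad a=1-\frac\gamma h,\quad w=\frac{\gamma}{2h-\gamma}\in[k,1].$$
We call $w$ its *node* and $1/w$ its *duration*. The duration is the total step length in units of $\gamma$. A sequence of pairs has residual and duration
$$P(x)=\prod_{j=1}^m\frac{x-a_j}{1-a_jx},\qquad D=\sum_{j=1}^m\frac1{w_j}.$$

The next two theorems show that biased steps and pairs are equivalent. Their proofs are in the appendix.

**Theorem 2 (simulation).** *Let $P$ have duration $D$, let $B,\theta\in(0,1]$, and suppose that*
$$T\ge(1+\theta^2)D+\frac4{\theta k}\log\frac3{B\theta k}.$$
*Then some run of $T$ constant steps with $\sum_te_t^2\le B^2$ has $|r|\le|P|$ on $[0,\rho]$.*

**Theorem 3 (converse).** *Consider any run of $T$ steps with any budget $B$, and let $\theta\in(0,1/6]$. Then some sequence of pairs has $|P|\le|r|$ on $[0,\rho]$ and*
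$$T\ge(1-4\theta^2)D-\frac2{\theta k}\log(2+3BkT).$$

Take $\gamma=1/L$ and fix $B$. For every data set and every accuracy, the least number of biased steps is then asymptotic to the least duration of a sequence of pairs, provided that this duration is much larger than $\kappa\log(2\kappa)$. The bias in Theorem 2 is explicit: it is the minimum-norm solution of $m$ linear equations, followed by zeros.

### 2.4 Worst-Case Acceleration

Let $N(\epsilon)$ be the least $T$ for which one schedule with budget $B$ guarantees $\|\beta^T-\beta^*\|\le\epsilon\|\beta^*\|$ for all problems with spectrum in $[\mu,L]$. Without bias, the eigenvalue $\mu$ forces $\rho^T\le\epsilon$, so about $\log(1/\epsilon)/(\gamma\mu)$ steps are needed for large $\kappa$. Let
$$K(k)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}}.$$

**Theorem 4.** *Fix any $B\in(0,\infty)$.*

*(a) For $\gamma=1/L$ and fixed $\kappa$, so that $k=1/(2\kappa-1)$,*
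$$N(\epsilon)\sim\frac{\log(1/\epsilon)}{2kK(k)}\qquad(\epsilon\to0).$$

*(b) For $1/L\le\gamma\le2/(L+\mu)$, as $\kappa\to\infty$ and $\epsilon\to0$ at any relative speed,*
$$N(\epsilon)\sim\frac2\pi\cdot\frac{\log(1/\epsilon)}{\gamma\mu}.$$

*Both rates are attained with constant steps.*

The proof is in the appendix. The exponent of plain GD is $\log(1/\rho)=2k\int_0^1(1-k^2u^2)^{-1}du$, which is strictly smaller than $2kK(k)$. The ratio is already about $1.56$ at $\kappa=2$. For the best constant step, the iteration count falls from $\frac\kappa2\log\frac1\epsilon$ to $\frac\kappa\pi\log\frac1\epsilon$. The schedule depends on the data only through $\mu$ and $L$.

The schedule does depend on the horizon, and this cannot be avoided.

**Lemma 5.** *Let $\gamma_t=\gamma=1/L$. For every infinite sequence $(e_t)$, bounded or not,*
$$\limsup_{T\to\infty}\ \max_{[0,\rho]}|r_T|^{1/T}\ge\rho.$$

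*Proof.* Suppose that $\max_{[0,\rho]}|r_T|=O(q^T)$ with $0<q<\rho$. Then $e_T=-r_{T+1}(0)=O(q^T)$. Hence $r_T(x)/x^T$ converges on $|x|>q$ to the analytic function $1-(1-x)\sum_te_tx^{-t-1}$. This function vanishes on $(q,\rho]$ and equals one at $x=1$, a contradiction. ∎

## 3 Exact Termination and Dual Ridge Regression

### 3.1 The Termination Threshold

In this section $\gamma\le1/L$, and the bias may depend on the spectrum. Call an eigenvalue *active* if $b$ has a nonzero component in its eigenspace. For the distinct active eigenvalues $\lambda_1,\dots,\lambda_m$, put
$$\frac1{w_j}=\frac2{\gamma\lambda_j}-1,\qquad D_*=\sum_j\frac1{w_j},\qquad W^3=\frac14\sum_j\Big(\frac1{w_j^3}-\frac1{w_j}\Big).$$
If all $d$ eigenvalues are simple and active, then $D_*=2\operatorname{tr}(H^{-1})/\gamma-d$.

**Corollary 6.** *Let $T_B$ be the least $T$ for which a run with budget $B\in(0,1]$ has $\beta^T=\beta^*$. For every $\theta\in(0,1/6]$,*
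$$(1-4\theta^2)D_*-\frac2{\theta k}\log(2+3BkT_B)\ \le\ T_B\ \le\ (1+\theta^2)D_*+\frac4{\theta k}\log\frac3{B\theta k}+1.$$
*In particular, for fixed $B$, we have $T_B\sim D_*$ whenever $kD_*/\log(2/k)\to\infty$.*

*Proof.* For the upper bound, apply Theorem 2 to the nodes $w_j$. Conversely, termination makes $r$ vanish at all active eigenvalues. The product given by Theorem 3 then vanishes there too, so its duration is at least $D_*$. ∎

The transition can be resolved on the finer scale $W$. Let $\mathcal E_T$ be the least energy $\sum_te_t^2$ of a bias that gives $\beta^T=\beta^*$ with constant steps. Let $\mathcal K_s$ be the operator on $L^2(s,\infty)$ with the Airy kernel $\int_0^\infty\operatorname{Ai}(u+t)\operatorname{Ai}(u'+t)\,dt$. Its norm is less than one, and $\det(I-\mathcal K_s)$ is the Tracy–Widom distribution function [13]. Put $\psi(u)=\int_u^\infty\operatorname{Ai}(t)\,dt$.

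**Theorem 7.** *Consider any sequence of problems with $W\to\infty$ and $(kW)^2/\log W\to\infty$. If $(T-D_*)/W\to s\in\mathbb R$, then*
$$\frac{\mathcal E_T}{W}\longrightarrow\big\langle\psi,(I-\mathcal K_s)^{-1}\psi\big\rangle_{L^2(s,\infty)}.$$

The spectrum thus enters only through the two numbers $D_*$ and $W$. The hypothesis holds, for example, when $\gamma\mu\le1/4$ is fixed and the number of distinct active eigenvalues in $[\mu,2\mu]$ tends to infinity.

### 3.2 Dual Objective

The dual objective in [1] has Hessian $\frac1n\big(\frac1{\mu n}XX^\top+I\big)$ and linear term $y/n$. The obstacle identified there is the large, slowly converging subspace $\ker X^\top$. For biased steps, this whole subspace costs as much as one eigenvalue.

**Corollary 8.** *Suppose that $y$ has a nonzero component in $\ker X^\top$. Then Corollary 6 holds for biased dual GD from zero with maximal step $n\mu\gamma$, with $D_*$ replaced by $D_*+2/(\gamma\mu)-1$.*

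*Proof.* The dual iteration is (2) with matrix $XX^\top/n+\mu I$ and vector $\mu y$. By the singular value decomposition, its active eigenvalues are the primal ones together with $\mu$. The eigenvalue $\mu$ is never active in the primal problem. ∎

## 4 Generalized Linear Model

Let $\mathcal R(z)=\mathbf E[\varphi(\mathbf x^\top z)]-b^\top z$, where $b=\mathbf E[y\mathbf x]$ and $\mathbf x\sim N(0,\Sigma)$. Assume that $\Sigma$ has eigenvalues $\sigma_j^2\in(0,L]$, that $\varphi\in C^2$ with $0<\varphi''\le\phi$, and that a minimizer $z^*$ exists. Put $\alpha(z)=\mathbf E\,\varphi''(\mathbf x^\top z)$ and $c=1/\alpha(z^*)$. Following [1], the data are *$\tau$-bounded* if $b_j^2\le\tau\sigma_j^4$ in the eigenbasis of $\Sigma$.

**Corollary 9.** *Assume $\tau$-bounded data. Fix $\zeta\in(0,L)$ and $B\in(0,1]$, and let $k=\zeta/(2L-\zeta)$. For each $T$ there are $|e_t|\le B$ such that (1), started at zero with*
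$$\gamma_t=\frac1{L\alpha(z^t)},\qquad\eta_t=\gamma_t-\frac{c(1+e_t)}L,$$
*satisfies, as $T\to\infty$,*
$$\mathcal R(z^T)-\mathcal R(z^*)\le\frac{\phi c^2\tau}2\Big(e^{-(4kK(k)-o(1))T}\sum_{\sigma_j^2\ge\zeta}\sigma_j^2+\sum_{\sigma_j^2<\zeta}\sigma_j^2\Big).$$

*Proof.* As in [1, 16], Stein's lemma gives $\nabla\mathcal R(z)=\alpha(z)\Sigma z-b$, so $z^*=c\Sigma^{-1}b$. The iteration is therefore (2) for $(\Sigma,cb)$ with constant step $1/L$. Since $\nabla^2\mathcal R\preceq\phi\Sigma$, the suboptimality is at most $\frac12\phi c^2\tau\sum_j\sigma_j^2\,r(1-\sigma_j^2/L)^2$. For $\sigma_j^2\ge\zeta$, apply Theorem 4(a) with $\mu=\zeta$. For the other terms, (4) gives $|r(x)|\le x^T+B(1-x^T)\le1$ on $[0,1]$. ∎

The choice $e_t=0$ gives the factor $(1-\zeta/L)^{2T}$ of [1]. An arbitrarily small change of $\eta_t$ strictly improves this exponent, from about $2\zeta/L$ to about $\pi\zeta/L$ for small $\zeta/L$. As in [1], the schedule uses information about $z^*$, here only the scalar $c$.

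## 5 Appendix

We first prove the simulation theorem and its converse, then derive the worst-case rate and the Airy profile. For a power series, $\|\cdot\|$ denotes the $\ell^2$ norm of its coefficients.

### 5.1 Simulation of Pairs

We need two facts about $P$. First, for $R\ge1$,
$$\left|\frac{Re^{i\vartheta}-a}{1-aRe^{i\vartheta}}\right|^2=1+\frac{(R^2-1)(1-a^2)}{|1-aRe^{i\vartheta}|^2}.\tag{5}$$
Thus $|P|=1$ on the unit circle, and for $1<R<1/\rho$ the modulus $|P(Re^{i\vartheta})|$ is nonincreasing in $|\vartheta|\in[0,\pi]$. Second, $\log P(e^z)=\sum_j2\operatorname{artanh}(\tanh(z/2)/w_j)$ near zero. Hence, for $|z|\le k$,
$$\frac d{dz}\log P(e^z)=\sum_j\frac{1/w_j}{1-(w_j^{-2}-1)\sinh^2(z/2)}.\tag{6}$$

Let $V$ be the space of Taylor coefficient sequences of the functions $p(x)/\prod_j(1-a_jx)$, with $p$ real and $\deg p<m$. It is spanned by the sequences $t\mapsto\partial_a^i(a^t)$, where $a$ is a zero of $P$ and $i$ is less than its multiplicity.

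**Lemma 10.** *Suppose that no nonzero $f\in V$ vanishes for all $t<T$. The least $\|E\|^2$ for which (4) is divisible by $\prod_j(x-a_j)$ equals*
$$\sup_{0\ne f\in V}\frac{\big(\sum_{t\ge T}f_t\big)^2}{\sum_{t<T}f_t^2}.\tag{7}$$

*Proof.* In the unit disc, $r(x)/(1-x)=\sum_{t\ge T}x^t-E(x)$. Writing $E_t$ for the coefficients of $E$, divisibility means that $\sum_{t<T}E_tf_t=\sum_{t\ge T}f_t$ for all $f\in V$. The Riesz representation theorem gives (7). ∎

**Proof of Theorem 2.** Put $\delta=\theta k$ and $R=e^\delta$. Then $R<1/\rho$, because $\log(1/\rho)\ge2k$. For $0\le z\le\delta$ we have $k^{-2}\sinh^2(z/2)\le0.28\,\theta^2$, so (6) gives $\log P(R)\le(1+\theta^2)D\delta$. Choose
$$T_1=\Big\lceil(1+\theta^2)D+\frac1\delta\log\frac2{B\sqrt\delta}\Big\rceil,\qquad\text{so that}\qquad q:=P(R)R^{-T_1}\le\frac{B\sqrt\delta}2\le\frac12.$$

Let $f\in V$ have generating function $F$. The quotient $F/P=p/\prod_j(x-a_j)$ is analytic on $|x|\ge1$, including infinity. Its mean square on $|x|=R$ is therefore at most its mean square on $|x|=1$, which is $\|f\|^2$. By (5) and Parseval's identity,
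$$\sum_tf_t^2R^{2t}\le P(R)^2\|f\|^2.$$
This and the Cauchy–Schwarz inequality give
$$\sum_{t<T_1}f_t^2\ge(1-q^2)\|f\|^2,\qquad\Big(\sum_{t\ge T_1}f_t\Big)^2\le\frac{q^2\|f\|^2}{1-R^{-2}}.$$
Since $1-R^{-2}\ge\delta/2$, Lemma 10 yields a run of $T_1$ steps with $\|E\|^2\le4q^2/\delta\le B^2$ whose residual is $r_1=PG$ for a polynomial $G$.

We have $\|G\|=\|r_1\|\le1+2\|E\|\le3$. On $[0,\rho]$ it follows that $|G|\le3/\sqrt{1-\rho^2}\le3/\sqrt k$. Now append $T-T_1$ unbiased steps. The assumption on $T$ ensures that $T-T_1\ge\log(3/\sqrt k)/(2k)$, and each step multiplies the residual by $x\le e^{-2k}$. Hence $|r|\le|P|$ on $[0,\rho]$. ∎

### 5.2 The Converse

**Proof of Theorem 3.** We decompose the residual into elementary factors, bound their total cost by roughly $T$, and replace each factor by pairs of no greater cost.

*Decomposition.* Let $g(v)=r(x(v))/\big(\sqrt2\,(1+2BTv)\big)$. By (3), this rational function satisfies $|g|\le1$ on $\operatorname{Re}v\ge0$. Also $|g|\le|r|$ on $[k,1]$. For $\operatorname{Re}w>0$, define
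$$U_w(v)=\log\left|\frac{v+\bar w}{v-w}\right|=\frac12\log\Big(1+\frac{4\operatorname{Re}v\operatorname{Re}w}{|v-w|^2}\Big),\qquad N_w=\frac{U_w}{\operatorname{Re}w}.$$
Then
$$0\le N_w(v)\le\frac{2\operatorname{Re}v}{|v-w|^2}.\tag{8}$$
For $\operatorname{Re}w=0$, define $N_w$ as the limit, which is the right side of (8). The Poisson–Jensen formula gives
$$-\log|g|=\int N_w\,d\nu(w).$$
Here the positive measure $\nu$ has mass $\operatorname{Re}w$ at each zero $w$ in the open half-plane, counted with multiplicity, and density $-\log|g|/(2\pi)$ on the imaginary axis.

*Total cost.* Put $\delta=\theta k$ and
$$\langle U\rangle=\frac1{4\delta}\int_{-\pi/2}^{\pi/2}U(\delta e^{i\vartheta})\,d\vartheta.$$
For $|w|>\delta$, expand
$$U_w(v)=\operatorname{Re}\sum_{n\ge1}\frac{v^n}n\big(w^{-n}-(-\bar w)^{-n}\big).$$
The terms with even $n$ are odd in $\vartheta$, so
$$\langle U_w\rangle=\sum_{n\text{ odd}}(-1)^{(n-1)/2}\,\frac{\delta^{n-1}\operatorname{Re}(w^{-n})}{n^2}.\tag{9}$$
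In particular, $\langle U_1\rangle\le1$.

The function $\log|r(x(v))|$ is subharmonic on $|v|<1$ and vanishes at $v=0$. Its integral over $|v|=\delta$ is therefore nonnegative. Let $M=2+3BkT$. On the right semicircle, $\log|r|\le\log M+\log|g|$. On the left semicircle, (3) gives $\log|r|\le\log M+TU_1(-v)$. Consequently,
$$\int\langle N_w\rangle\,d\nu(w)\le T+\frac\pi{2\delta}\log M.\tag{10}$$

*Cost of one factor.* Suppose first that $|w|\ge k/3$, so that $\delta/|w|\le3\theta\le1/2$. For odd $n$, we have $|\operatorname{Re}(w^{-n})|\le n\operatorname{Re}w/|w|^{n+1}$. Thus (9) gives
$$\langle N_w\rangle\ge\frac{1-4\theta^2}{|w|^2}.\tag{11}$$

Suppose next that $|w|<k/3$. Inserting the weight $\cos\vartheta\le1$ gives
$$\langle N_w\rangle\ge\frac1{4\delta}\int_{-\pi/2}^{\pi/2}N_w(\delta e^{i\vartheta})\cos\vartheta\,d\vartheta=\frac{\pi}{4\max(|w|,\delta)^2}\ge\frac9{4k^2}.\tag{12}$$
The equality is the one behind Carleman's formula. For $|w|>\delta$, only the term $n=1$ of the expansion contributes. For $|w|<\delta$, use $U_w=U_{\delta^2/\bar w}$ on the semicircle. The case $|w|=\delta$ follows by continuity. Both (11) and (12) pass to the imaginary axis by taking limits, apart from the $\nu$-null set $\{\pm i\delta\}$.

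*Replacement.* Put $C(w)=\langle N_w\rangle/(1-4\theta^2)$ and let $v\in[k,1]$. A pair with node $w$ contributes $U_w$ to $-\log|P|$. In particular, a plain step contributes $U_1(v)=2\operatorname{artanh}v\ge2v$. We temporarily allow fractional numbers of plain steps.

If $|w|<k/3$, then $|v-w|\ge2k/3$, so (8) and (12) give $N_w\le C(w)U_1$. If $w$ is imaginary and $|w|\ge k/3$, then (8) and (11) give the same inequality. We replace these parts of $\nu$ by plain steps, at the rate of $C(w)$ steps per unit mass.

It remains to treat the zeros with $\operatorname{Re}w>0$ and $|w|\ge k/3$. Put $\xi=\operatorname{Re}(1/w)$. By (11), $\xi\le C(w)\operatorname{Re}w$. Since $\xi\le1/|w|$,
$$\left|\frac{v-w}{v+\bar w}\right|^2=\frac{1-2\xi v+v^2/|w|^2}{1+2\xi v+v^2/|w|^2}\ge\Big(\frac{1-\xi v}{1+\xi v}\Big)^2.$$
Hence $U_w\le U_{1/\xi}$ on $[k,1]$. There are three cases.

- If $\xi<1$, convexity of $\operatorname{artanh}$ gives $U_{1/\xi}\le\xi U_1$, and we use $\xi$ plain steps.
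- If $1\le\xi\le1/k$, we use the pair with node $1/\xi$.
- If $\xi>1/k$, then $U_{1/\xi}\le U_k$ on $[k,1]$, and we use the pair with node $k$.

In each case the duration is at most $\xi$.

Finally, round up the total number of plain steps. The resulting product satisfies $|P|\le|g|\le|r|$ on $[k,1]$ and $D\le\int C\,d\nu+1$. By (10),
$$(1-4\theta^2)D\le T+\frac\pi{2\delta}\log M+1\le T+\frac2\delta\log M,$$
where the last step uses $\delta\le1/6$ and $M\ge2$. ∎

### 5.3 The Worst-Case Rate

**Proof of Theorem 4.** Write $\ell=\log(1/\epsilon)$, $k'=\sqrt{1-k^2}$, $K=K(k)$ and $K'=K(k')$. The guarantee defining $N(\epsilon)$ is equivalent to $|r|\le\epsilon$ on $[1-\gamma L,\rho]$. This interval contains $[0,\rho]$ and is contained in $[-\rho,\rho]$.

*Lower bounds.* Let $\omega$ be the harmonic measure of the slit $[k,1]$ in the right half-plane. The Schwarz–Christoffel map of the first quadrant onto a rectangle, followed by reflection in the real axis, gives
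$$\omega(v)=\frac1K\operatorname{Re}\int_0^v\frac{du}{\sqrt{(k^2-u^2)(1-u^2)}}.$$
If $|P|\le\epsilon$ on $[k,1]$, the maximum principle gives $\log|P|\le-\ell\omega$. As $v\downarrow0$, we have $\log|P|\sim-2Dv$ and $\omega\sim v/(kK)$. Thus $D\ge\ell/(2kK)$. By Theorem 3, every successful run satisfies
$$kT+\frac2\theta\log(2+3BkT)\ge(1-4\theta^2)\frac\ell{2K}.$$
In both regimes $K$ is bounded, so $kT\to\infty$ and the logarithm is $o(kT)$. Since $\theta$ is arbitrary, $T\ge(1-o(1))\ell/(2kK)$. In regime (b), $2kK\sim\pi\gamma\mu/2$.

*Upper bound in (a).* We use Zolotarev's theorem [10; 11, Section 3]. It states that the nodes
$$w_j=\operatorname{dn}\Big(\frac{(2j-1)K'}{2m};\,k'\Big)\in[k,1],\qquad j=1,\dots,m,$$
satisfy
$$\max_{v\in[k,1]}\prod_j\left|\frac{w_j-v}{w_j+v}\right|\le2e^{-\pi mK/K'}.$$
On $[0,K']$, the function $1/\operatorname{dn}(\cdot\,;k')$ increases from $1$ to $1/k$ and has integral $\pi/(2k)$. Comparing the sum with the integral gives $D\le\pi m/(2kK')+1/k$. Take $m=\lceil K'\log(2/\epsilon)/(\pi K)\rceil$. Then $D\le\ell/(2kK)+O(1)$, and Theorem 2 with arbitrarily small $\theta$ proves (a).

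*Upper bound in (b).* Fix $k_0\in(0,1)$ and put $\rho_0=(1-k_0)/(1+k_0)$. Part (a) gives a residual $r_0=x^{T_0}-(1-x)E_0$ with budget $B$ such that $|r_0|\le\epsilon$ on $[0,\rho_0]$ and $T_0\sim\ell/(2k_0K(k_0))$.

Let $p$ be the least even integer with $\rho^p\le\rho_0$, and hold each bias value for $p$ steps. The residual is
$$x^{pT_0}-(1-x)(1+x+\dots+x^{p-1})E_0(x^p)=r_0(x^p),$$
which has modulus at most $\epsilon$ on $[-\rho,\rho]$. Since $\gamma\mu p\le2\operatorname{artanh}k_0+2\gamma\mu$,
$$\limsup\frac{\gamma\mu N(\epsilon)}\ell\le\frac{\operatorname{artanh}k_0}{k_0K(k_0)}.$$
The right side tends to $2/\pi$ as $k_0\to0$. ∎

### 5.4 The Airy Profile

**Proof of Theorem 7.** Let $P(x)=\sum_tc_tx^t$ have the nodes $w_1,\dots,w_m$ of Section 3.1. Define the Hankel matrices and vectors
$$\Gamma_T=(c_{T+1+i+j})_{i,j\ge0},\qquad(\psi_T)_i=\sum_{t>T+i}c_t.$$

*An exact formula.* Identify sequences with power series in the Hardy space $H^2$. Then $\Gamma_0g$ is the analytic part of $P(x)x^{-1}g(1/x)$. On $V$, this map replaces the numerator $p(x)$ by $x^{m-1}p(1/x)$, so it is an isometry of $V$ onto itself. It vanishes on $V^\perp=PH^2$, because $P(x)P(1/x)=1$.

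For $g\in V$ and $f=\Gamma_0g$, the tail $(f_{T+i})_{i\ge0}$ equals $\Gamma_Tg$. The quotient in (7) is therefore
$$\frac{\langle\psi_T,g\rangle^2}{\|g\|^2-\|\Gamma_Tg\|^2}.$$
Adding a component in $V^\perp$ to $g$ only increases the denominator. Hence, whenever $\|\Gamma_T\|<1$,
$$\mathcal E_T=\big\langle\psi_T,(I-\Gamma_T^2)^{-1}\psi_T\big\rangle.\tag{13}$$

*The coefficients.* Put $\Phi(z)=P(e^{z/W})e^{-zD_*/W}$. By (6) and the definition of $W$,
$$(\log\Phi)'(z)=z^2\Big(1+O\Big(\frac{|z|^2}{(kW)^2}\Big)\Big)\qquad(|z|\le kW),$$
with an absolute implied constant. Thus $\Phi(z)\to e^{z^3/3}$ pointwise.

Integrate this estimate from $i\xi$ to $1+i\xi$ and use $|\Phi(i\xi)|=1$. For a small absolute constant $c_*>0$ and large $kW$, this gives
$$|\Phi(1+i\xi)|^2\le e^{1-\xi^2}\qquad(|\xi|\le c_*kW).$$
By the monotonicity in (5), the range $c_*kW\le|\xi|\le\pi W$ contributes at most $2\pi We^{1-(c_*kW)^2}=o(1)$ to the integral of $|\Phi(1+i\xi)|^2$. Dominated convergence now yields
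$$\int_{-\pi W}^{\pi W}|\Phi(1+i\xi)|^2\,d\xi\longrightarrow\int_{\mathbb R}\big|e^{(1+i\xi)^3/3}\big|^2\,d\xi.\tag{14}$$

Define $A(u)=Wc_t$ for $(t-D_*)/W\le u<(t+1-D_*)/W$, with $c_t=0$ for $t<0$. For $\operatorname{Re}z=1$,
$$\int e^{zu}A(u)\,du=\Phi(z)\,\frac{W(e^{z/W}-1)}z\longrightarrow e^{z^3/3}=\int e^{zu}\operatorname{Ai}(u)\,du.$$
So the Fourier transforms of $e^uA(u)$ converge pointwise to that of $e^u\operatorname{Ai}(u)$. By Parseval's identity and (14), the $L^2$ norms converge as well. It follows that $e^uA\to e^u\operatorname{Ai}$ in $L^2(\mathbb R)$. Since $\operatorname{Ai}$ is smooth and decays faster than any exponential at $+\infty$,
$$W\sum_{t>T}e^{2(t-T)/W}\Big(c_t-\frac1W\operatorname{Ai}\Big(\frac{t-D_*}W\Big)\Big)^2\longrightarrow0.\tag{15}$$

*The limit.* Embed $\ell^2$ isometrically in $L^2(0,\infty)$ by $g\mapsto\sqrt W\,g_{\lfloor Wu\rfloor}$. The coefficient $c_t$ occurs $t-T\le We^{2(t-T)/W}$ times in $\Gamma_T$. By (15), $\Gamma_T$ therefore converges in Hilbert–Schmidt norm to the operator with kernel $\operatorname{Ai}(s+u+u')$. The square of this operator is $\mathcal K_s$, translated to $(0,\infty)$, and has norm less than one. Thus (13) applies eventually, and the inverses in it converge in norm.

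By (15) and the Cauchy–Schwarz inequality, $(\psi_T)_i$ differs from the Riemann sum $W^{-1}\sum_{t>T+i}\operatorname{Ai}((t-D_*)/W)$ by $o(1)e^{-i/W}$, uniformly in $i$. Hence $\psi_T/\sqrt W$ converges to $\psi(s+\cdot)$ under the embedding. Dividing (13) by $W$ and passing to the limit proves the theorem. ∎
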